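\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,amsthm,fullpage,parskip,hyperref}

\newcommand{\R}{\mathbb R}
\newcommand{\E}{\mathbb E}
\newcommand{\Pb}{\mathbb P}
\newcommand{\C}{\mathcal C}
\newcommand{\one}{\mathbf 1}
\newcommand{\ip}[1]{\langle #1\rangle}
\newcommand{\norm}[1]{\lVert #1\rVert}
\newcommand{\wm}{w_{\min}}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\diag}{diag}
\DeclareMathOperator{\offd}{offd}
\DeclareMathOperator{\err}{err}
\DeclareMathOperator{\Cov}{Cov}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{corollary}[theorem]{Corollary}

\title{Semidefinite programming on population clustering:\\ two moments suffice}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We study how to sort $n$ points in $\R^p$ by population of origin when $p$ may be
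much larger than $n$. For two sub-gaussian populations with similar total
variances, Zhou (2023) showed that the max-cut semidefinite relaxation has error
$O(1/s)$, where $s^2$ is the signal-to-noise ratio. Exponential bounds are also
known, but they too require sub-gaussian noise. We remove both the tail assumption
and the assumption on total variances. After a change in the centering of the Gram
matrix, the same relaxation has expected error $O(s^{-2})$ under finite second
moments alone, $O(s^{-q})$ under $q$ moments, and $e^{-\Omega(s^2)}$ under
sub-gaussian tails. It has no tuning parameter, the features may be dependent, and
no logarithmic factor is lost. The rate $s^{-q}$ is minimax optimal for every
$q\ge2$. For $k$ populations with bounded pooled covariance, we determine the
minimax error as a function of $n$, $p$, $k$, the separation and the smallest
cluster size, and attain it in polynomial time. The main tool is a dimension-free
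bound on the off-diagonal part of a heavy-tailed Gram matrix by a random diagonal
matrix.
\end{abstract}

\section{Introduction}
Suppose that $p$ features are recorded for each of $n\ge3$ individuals, and that we
want to recover the population from which each individual comes. In genetics the
features are markers. There are many more markers than individuals, and each one
says little about ancestry. We model the rows of the data matrix
$X\in\R^{n\times p}$ as
\[
X_i=\mu^{(\psi_i)}+W_i,\qquad i\in[n],
\]
where $\psi_i\in[k]$ is an unknown label and $W_1,\dots,W_n$ are independent
mean-zero vectors. The cluster $\C_l=\{i:\psi_i=l\}$ has size $n_l$. We put
$n_{\min}=\min_l n_l$ and $\wm=n_{\min}/n$. Let $\Delta>0$ and $\Delta_{\max}$ be the
smallest and the largest Euclidean distance between two centers, so that
$\gamma=\Delta^2/p$ is the average quality of a feature. The loss is
\[
\err(\hat\psi,\psi)=\min_{\pi}\frac1n\#\{i:\pi(\hat\psi_i)\ne\psi_i\},
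\]
where $\pi$ runs over the permutations of $[k]$. For $k=2$, the vector
$x^*\in\{-1,1\}^n$ equals $1$ on $\C_1$ and $-1$ on $\C_2$.

Zhou~\cite{Zhou23} analyzed the max-cut relaxation of~\cite{GW95} on centered data,
using Grothendieck's inequality as in~\cite{GV16}. For noise of unit scale and two
clusters of comparable size, her main theorem bounds the error by $O(1/s)$, where
$s^2\asymp p\gamma\wedge np\gamma^2$. Thus a small sample can be offset by many
features. The theorem assumes that each $W_i$ is a linear image of a vector with
independent sub-gaussian coordinates. It also assumes, in condition (A2) there, that
$\E\norm{W_i}_2^2$ is nearly the same in both populations. We show that this tradeoff
between $n$ and $p$ needs only second moments, and we find the optimal error under
each moment assumption.

\noindent{\bf Estimators.}
Let $P_1=\one\one^T/n$ and $J=I_n-P_1$. Our input matrix is
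\begin{equation}\label{eq:A}
A=J(XX^T-\hat\Gamma)J,\qquad
\hat\Gamma_{ii}=\frac{1}{(n-1)(n-2)}\sum_{\substack{a,b\ne i\\ a\ne b}}
\ip{X_i-X_a,X_i-X_b},
\end{equation}
where $\hat\Gamma$ is diagonal. In~\cite{Zhou23}, the matrix $JXX^TJ$ is adjusted
through a single scalar; here each individual has its own adjustment. The matrix $A$
is the $U$-centering~\cite{SR14} of $XX^T$. Corrections of the same form, with one
selected pair $(a,b)$ in place of the average, appear in~\cite{Royer17,GV19}.
For two populations we solve
\begin{equation}\label{eq:sdp1}
\text{maximize }\ip{A,Z}\quad\text{subject to}\quad Z\succeq0,\ \ Z_{ii}=1\ \ \forall i.
\end{equation}
For $k$ populations, or for very unequal sizes, we take an integer
$1\le m\le n_{\min}$ and add a cap on the diagonal to the relaxation of Peng and
Wei~\cite{PW07}:
\begin{equation}\label{eq:sdp2}
\text{maximize }\ip{A,Z}\quad\text{subject to}\quad
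Z\succeq0,\ \ Z\one=\one,\ \ \tr Z=k,\ \ Z_{ij}\ge0,\ \ Z_{ii}\le\tfrac1m\ \ \forall i,j.
\end{equation}

\subsection{Contributions}
(a) Theorem~\ref{thm:main} bounds the error of \eqref{eq:sdp1} under $q\ge2$ moments,
with no condition on total variances and no independence among features. For each
fixed $q$ the bound is, up to a constant, the $q$-th power of the one
in~\cite{Zhou23}.
(b) Theorem~\ref{thm:k} treats $k$ clusters of unequal sizes.
(c) Theorem~\ref{thm:lower} gives matching minimax lower bounds.
(d) Theorem~\ref{thm:major} is the random matrix inequality behind the upper bounds.
It replaces the operator norm estimates of earlier analyses, which fail under heavy
tails.

\subsection{Notation and organization}
We write $\norm\cdot_2$ for the Euclidean and operator norms, $\norm\cdot_F$ for the
Frobenius norm, and $\norm B_1=\sum_{ij}|B_{ij}|$. The matrix $\offd(B)$ is $B$ with
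its diagonal set to zero. For $f\in\R^n$, let $\bar f=\frac1n\sum_i f_i$. For a random
$f\in\R^n$ and $t\ge1$ we use the norm $[f]_t=(\frac1n\sum_i\E|f_i|^t)^{1/t}$.
The matrices $M$ and $W$ have rows $\mu_i:=\mu^{(\psi_i)}$ and $W_i$. The letters
$c,C,C_1,C_2$ denote positive absolute constants; only $C_1$ keeps its value
throughout.

Section~\ref{sec:theory} states the results and compares them with earlier work.
Sections~\ref{sec:maxcut} and~\ref{sec:kmeans} analyze \eqref{eq:sdp1} and
\eqref{eq:sdp2}. Section~\ref{sec:major} proves the random matrix inequality. The
appendices contain the remaining proofs.

\section{Theory}\label{sec:theory}
We use one of two assumptions. In each, $\Sigma_1,\dots,\Sigma_n\succeq0$ are unknown
matrices and the inequality holds for all $i\in[n]$ and $u\in\R^p$.

\noindent{\bf (M$_q$)} For a given real $q\ge2$,
$\ \norm{\ip{W_i,u}}_{L_q}^2\le u^T\Sigma_iu$.

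\noindent{\bf (SG)} $\ \E\exp\ip{W_i,u}\le\exp(u^T\Sigma_iu/2)$.

Every distribution with finite second moments satisfies (M$_2$) with
$\Sigma_i=\Cov(X_i)$.

\begin{definition}[Noise level and signal-to-noise ratio]
Let $\bar\Sigma=\frac1n\sum_i\Sigma_i$. Under {\rm(M$_2$)}, set
$\sigma^2=\norm{\bar\Sigma}_2$ and $\nu^2=\norm{\bar\Sigma}_F$. Under {\rm(M$_q$)} with
$q>2$, and under {\rm(SG)}, set $\sigma^2=\max_i\norm{\Sigma_i}_2$ and
$\nu^2=\max_i\norm{\Sigma_i}_F$. In all cases,
\[
s^2=\frac{\Delta^2}{\sigma^2}\wedge\frac{n\Delta^4}{\nu^4}
\ \ge\ \frac{p\gamma}{\sigma^2}\wedge\frac{np\gamma^2}{\sigma^4}.
\]
\end{definition}
Under (M$_q$), for $q=2$ as well as for $q>2$, the definition gives
\begin{equation}\label{eq:par}
\norm{\bar\Sigma}_2\le\sigma^2,\qquad
\frac1n\sum_i(u^T\Sigma_iu)^{q/2}\le\sigma^q\norm u_2^q,\qquad
\frac1n\sum_i\big(\tr(\Sigma_i\bar\Sigma)\big)^{q/2}\le\nu^{2q}.
\end{equation}

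\subsection{Main results}
\begin{theorem}[Two populations]\label{thm:main}
Let $k=2$ and $n\wm^2\ge C$. Let $\hat Z$ solve \eqref{eq:sdp1}, and put
$\delta=\norm{\hat Z-x^*x^{*T}}_1/n^2$.
\begin{enumerate}
\item[(a)] Under {\rm(M$_q$)},
\[
\E\delta\le\Big(\frac{C\sqrt q}{\wm^2\,s}\Big)^{q}.
\]
\item[(b)] Under {\rm(SG)}, $\E\delta\le C\exp(-c\wm^4s^2)$. Moreover,
$\delta\le C/(\wm^2s)^2$ with probability at least $1-2e^{-n}$.
\end{enumerate}
\end{theorem}

\begin{corollary}\label{cor:round}
The signs of a leading eigenvector of $\hat Z$ give labels with
$\err(\hat\psi,\psi)\le2\delta$.
\end{corollary}

\noindent{\bf Discussion.}
Theorem~2.5 of~\cite{Zhou23} gives $\delta\le C\xi/\wm^2$ with probability
$1-2e^{-cn}$, where $\xi$ is at least of order $1/s\vee1/n_{\min}$. It is vacuous when
$n\wm^2$ is small, so our size condition is implicit there. The models
of~\cite{Zhou23} satisfy (SG). Hence part (b) squares that bound at the same level of
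confidence and drops (A2). Part (a) gives the squared bound in expectation from second
moments alone.

Part (a) gains even for binary data. For independent markers with frequencies at most
$f\le1/2$, it applies with $\sigma^2\le f$. The squared sub-gaussian norm of a marker
with frequency $f$ is of order $1/\log(1/f)$, which is far larger for rare alleles.

For imbalanced clusters, \eqref{eq:sdp2} has the better guarantee.

\begin{theorem}[$k$ populations]\label{thm:k}
Let $k\ge2$ and $m\le n_{\min}$. Suppose that either $\Delta_{\max}^2\le cm\Delta^2$ or
$m=n/k$. Let $\hat Z$ solve \eqref{eq:sdp2}, and put
$r=\frac1n\sum_{i,j:\,\psi_i\ne\psi_j}\hat Z_{ij}$.
\begin{enumerate}
\item[(a)] Under {\rm(M$_q$)}, if $\Delta^2\ge C\sigma^2n/m$, then
\[
\E r\le\Big(\frac{Ck\sigma^2}{\Delta^2}+\frac{Cq\,n\nu^4}{m^2\Delta^4}\Big)^{q/2}.
\]
\item[(b)] Under {\rm(SG)}, if
$s_m^2:=(\Delta^2/\sigma^2)\wedge(m\Delta^4/\nu^4)\ge Cn/m$, then
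$\E r\le\exp(-cs_m^2)$.
\end{enumerate}
If all clusters except possibly one have size at most $m'$, the rounding in
Section~\ref{sec:kmeans} returns labels with $\err(\hat\psi,\psi)\le C(m'/m)\,r$.
\end{theorem}

In the next theorem $\Delta$ and $\sigma$ are fixed parameters of a class of models,
and the observations in each cluster are identically distributed. The minimax risk
$\mathcal R$ of a class is $\inf_{\hat\psi}\sup\E\err(\hat\psi,\psi)$, where the infimum
is over all estimators with values in $[k]^n$.

\begin{theorem}[Minimax rates]\label{thm:lower}\
\begin{enumerate}
\item[(a)] Let $q\ge2$ and $n\ge C$. Consider all models with $k=2$, $\wm\ge1/5$ and
separation at least $\Delta$ that satisfy {\rm(M$_q$)} with $\Sigma_i=\sigma^2I_p$. Then,
up to factors depending only on $q$,
\[
\mathcal R\asymp1\wedge\Big(\frac{\sigma^2}{\Delta^2}+\frac{p\sigma^4}{n\Delta^4}\Big)^{q/2}.
\]
\item[(b)] Let $k\ge2$, $m\ge C$, $n\ge2km$ and $p\ge k-1$. Consider all models in which
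every cluster has size at least $m$, all but possibly one have size at most $2m$, the
distances between centers lie in $[\Delta,2\Delta]$, and
$\frac1n\sum_i\Cov(X_i)\preceq\sigma^2I_p$. Then, up to absolute constants,
\[
\mathcal R\asymp\frac{km}{n}\wedge
\Big(\frac{k\sigma^2}{\Delta^2}+\frac{np\,\sigma^4}{m^2\Delta^4}\Big).
\]
\end{enumerate}
Both rates are attained in polynomial time.
\end{theorem}

\noindent{\bf Discussion.}
By part (a), under bounded covariance and with $\sigma=1$, a small expected error
$\varepsilon$ is achievable exactly when $p\gtrsim1/(\varepsilon\gamma)$ and
$np\gtrsim1/(\varepsilon\gamma^2)$. The single program \eqref{eq:sdp1} attains the rate
in (a) for all $q$ at once. The class in (b) bounds the pooled covariance, so a small
cluster may be more dispersed than a large one. We do not claim that the dependence on
$k$ and $m$ is optimal when each covariance is bounded separately, or when $q>2$.

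\subsection{Related work}
Error bounds of the form $e^{-cs^2}$ for semidefinite programs were proved by Fei and
Chen~\cite{FC18} and by Giraud and Verzelen~\cite{GV19}; the ratio $s_m^2$ is taken from
the latter. Zhou~\cite{Zhou24} proved such a bound for the max-cut relaxation, and
removed (A2) for clusters of equal size by adding a balance constraint. For isotropic
Gaussian noise, the sharp constant in the exponent was found by Ndaoud~\cite{Nda22} and
Abbe, Fan and Wang~\cite{AFW22} for two symmetric clusters, and by Chen and
Yang~\cite{CY26} for unequal sizes and growing $k$. The papers~\cite{Nda22,AFW22} delete
the diagonal of the Gram matrix, and~\cite{AFW22} uses this to handle unequal
variances. All these results assume sub-gaussian noise. Parts (b) of
Theorems~\ref{thm:main} and~\ref{thm:k} recover the exponents of~\cite{Zhou24,GV19}
without conditions on the traces, but not the sharp Gaussian constants. The main
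novelty lies in parts (a).

Under bounded covariance, Diakonikolas et al.~\cite{DKKLT22,DKLP23} cluster uniform
mixtures at the optimal separation $\Delta^2\asymp k\sigma^2$, using more samples than
dimensions. For instance, \cite[Theorem~1.1]{DKLP23} takes $n\gtrsim k^2p\log p$ and
recovers $95\%$ of each cluster. For equal sizes, Theorem~\ref{thm:k} gives expected
error $C(k\sigma^2/\Delta^2+k^2p\sigma^4/(n\Delta^4))$. At the same separation,
$n\gtrsim p$ therefore suffices for a small overall error, and a larger separation
allows $n\ll p$. On the other hand, \cite{DKLP23} gives high-probability guarantees,
tolerates outliers and adapts to the scale of each pair of clusters; our heavy-tailed
results do not. Jana, Fan and Kulkarni~\cite{JFK24} obtain mislabeling rates under tail
conditions on $\norm{W_i}_2$, a quantity of order $\sigma\sqrt p$ for isotropic noise.
We know of no earlier result that reaches the separation
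$\Delta^2\asymp\sigma^2(1+\sqrt{p/n})$ for $p\gg n$ under second moments alone.

\section{The max-cut estimator and its analysis}\label{sec:maxcut}
Let $H=\offd(WW^T)$. Under (SG), $\norm H_2$ is at most of order
$n\sigma^2+\sqrt n\,\nu^2$. This is false under (M$_2$). For example, let $p=n^2$ and let
$W_i/\sqrt p$ be a uniformly random signed coordinate vector. With probability bounded
away from zero, two vectors share their coordinate, and then $\norm H_2\ge n^2$, whereas
$n\sigma^2+\sqrt n\,\nu^2\le2n^{3/2}$. The next theorem shows that the excess can always be
charged to a few individuals.

\begin{theorem}[Diagonal majorant]\label{thm:major}
Assume {\rm(M$_q$)} and let $\lambda>0$ satisfy $\lambda\ge n\sigma^2$. There are random
variables $\eta_1,\dots,\eta_n\ge0$ such that
\[
\pm H\preceq4\lambda\diag(1+\eta_1,\dots,1+\eta_n)
\qquad\text{and}\qquad[\eta]_{q/2}\le n\nu^4/\lambda^2.
\]
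\end{theorem}
In particular, after deleting an expected fraction of at most
$(\sqrt n\,\nu^2/\lambda)^q$ of the indices, what remains of $H$ has norm at most
$8\lambda$. For matrices with i.i.d.\ entries, a statement of this kind is due to Rebrova
and Vershynin~\cite{RV18}. Our programs never have to find these indices, because the
constraints on $Z_{ii}$ limit their effect.

\subsection{Reduction to individual noise terms}
Let $u_{ll'}$ be the unit vector in the direction of $\mu^{(l)}-\mu^{(l')}$. Define
\[
z_i=\max_{l\ne l'}|\ip{W_i,u_{ll'}}|,\qquad
\tilde z=\Big(\frac1n\sum_iz_i^2\Big)^{1/2},\qquad
h_i=\max_l\Big|\frac1{n_l}\sum_{j\in\C_l}H_{ij}\Big|.
\]
The next two lemmas hold for every $k$ and are proved in Appendix~\ref{app:lemmas}.

\begin{lemma}[Bias]\label{lem:bias}
We have $XX^T-\hat\Gamma=MM^T+MW^T+WM^T+N$, where $N=H+\diag(e)$ and
\[
|e_i|\le\Delta_{\max}^2+3\Delta_{\max}(z_i+\bar z)+6(h_i+\bar h).
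\]
\end{lemma}

\begin{lemma}[Moments]\label{lem:mom}
Let $m\le n_{\min}$. Under {\rm(M$_q$)}, $[z]_q\le\sqrt{k-1}\,\sigma$ and
$[mh]_q\le\sqrt{qn}\,\nu^2$. Under {\rm(SG)}, for all $q\ge2$ and all $i$,
\begin{gather*}
\norm{z_i}_{L_q}\le Ck^{2/q}\sigma\sqrt q,\qquad
\norm{h_i}_{L_q}\le Ck^{1/q}(\nu^2\sqrt q+\sigma^2q)/\sqrt m,\\
\big\lVert\,\norm H_2\big\rVert_{L_q}\le C\big(\nu^2\sqrt{n+q}+\sigma^2(n+q)\big).
\end{gather*}
\end{lemma}

The following bound is deterministic. It uses the splitting of $\hat Z-x^*x^{*T}$ that is
familiar from~\cite{FC19,GV19}, but pairs the positive semidefinite part with a diagonal
majorant instead of an operator norm. For Gaussian noise, a bound by a sum of individual
terms is obtained by duality in~\cite{CY26}.

\begin{proposition}\label{prop:cut}
Let $k=2$, and let $d\in[0,\infty)^n$ satisfy $H\preceq\diag(d)$. Put
$\Theta=n\wm^2\Delta^2$, $v_i=n_{\min}h_i+n\Delta(z_i+\tilde z)$ and
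$f_i=\Delta^2+d_i+v_i$. Then, for an absolute constant $C_1\ge1$,
\[
\delta\le\frac2n\sum_i\Big(\frac{C_1f_i}{\Theta}-1\Big)_+.
\]
\end{proposition}

\begin{proof}
Write $x=x^*$, $Z=\hat Z$ and $\theta=\mu^{(1)}-\mu^{(2)}$. The vector $a=Jx/2$ equals
$n_2/n$ on $\C_1$ and $-n_1/n$ on $\C_2$, and $JM=a\theta^T$. With $\zeta=JW\theta$,
Lemma~\ref{lem:bias} gives
\[
A=\Delta^2aa^T+\Xi,\qquad\Xi=a\zeta^T+\zeta a^T+JNJ.
\]
Let $\delta_i=\frac1n\sum_j(1-x_ix_jZ_{ij})$. Every summand is in $[0,2]$, and $\delta$ is
the average of the $\delta_i$. Since $a_ix_i\ge\wm$, optimality of $Z$ implies
\begin{equation}\label{eq:basic}
\Theta\sum_i\delta_i\le\Delta^2\ip{aa^T,xx^T-Z}\le\ip{\Xi,Z-xx^T}.
\end{equation}
Let $b_i=x_i\delta_i$ and $V=(I-xx^T/n)Z(I-xx^T/n)\succeq0$. From $Zx/n=x-b$ we get
\[
Z-xx^T=V-xb^T-bx^T+\delta xx^T,\qquad V_{ii}=2\delta_i-\delta\le2\delta_i.
\]

Put $d_i'=d_i+|e_i|$. For every $u\in\R^n$,
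\[
u^TJNJu\le\sum_id_i'(u_i-\bar u)^2\le\sum_i2(d_i'+\overline{d'})u_i^2.
\]
Also $\norm a_2\le\sqrt n$ and $\norm\zeta_2\le\sqrt n\,\Delta\tilde z$. Hence
$\Xi\preceq\diag(t)$ with $t_i=2(d_i'+\overline{d'})+2n\Delta\tilde z$.

Next let $y=\Xi x=a(\zeta^Tx)+\zeta(a^Tx)+2JNa$. We have
$|\zeta_i|\le\Delta(z_i+\tilde z)$ and $|(Na)_i|\le2n_{\min}h_i+|e_i|$. By
Lemma~\ref{lem:bias}, both $t_i$ and $|y_i|$ are therefore at most $C(f_i+\bar f)$. It
follows that
\[
\ip{\Xi,Z-xx^T}=\ip{\Xi,V}-2b^Ty+\delta\,x^Ty
\le\sum_i\delta_i\Big(2t_i+2|y_i|+\frac1n\sum_j|y_j|\Big)\le\sum_i\delta_iF_i,
\]
where $F_i=C(f_i+\bar f)$. Since $\delta_iF_i\le\delta_i\Theta/2+2(F_i-\Theta/2)_+$,
inequality \eqref{eq:basic} yields $\delta\le\frac2n\sum_i(2F_i/\Theta-1)_+$. Finally, for
a convex function $\phi$ and a doubly stochastic matrix $D$, Jensen's inequality gives
\begin{equation}\label{eq:jensen}
\sum_i\phi\big((Df)_i\big)\le\sum_i\phi(f_i).
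\end{equation}
Taking $D=(I+P_1)/2$ completes the proof.
\end{proof}

\subsection{Proof of Theorem~\ref{thm:main}}
Set $\lambda=\Theta/(12C_1)$. For $g_i\ge0$ and $t\ge1$, the inequality $(u-1)_+\le u^t$ on
$[0,\infty)$ shows that
\begin{equation}\label{eq:finish}
f_i\le\lambda(6+g_i)\ \ \forall i\quad\Longrightarrow\quad
\frac2n\sum_i\Big(\frac{C_1f_i}\Theta-1\Big)_+\le\frac1n\sum_ig_i^t.
\end{equation}
The size condition gives $\Delta^2\le\lambda$. As $\delta\le2$, we may assume
$\wm^2s\ge12C_1$. Then $s\ge1$ and $\lambda\ge n\sigma^2$. By the definition of $s$, both
$\sqrt n\,\nu^2$ and $n\Delta\sigma$ are at most $n\Delta^2/s$. By Jensen's inequality,
$\norm{\tilde z}_{L_q}\le[z]_q$.

(a) Take $d_i=4\lambda(1+\eta_i)$ from Theorem~\ref{thm:major}. Since
$v_i\le\lambda+v_i^2/\lambda$, we can use \eqref{eq:finish} with
$g_i=4\eta_i+v_i^2/\lambda^2$ and $t=q/2$. Lemma~\ref{lem:mom} gives
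$[v]_q\le3\sqrt q\,n\Delta^2/s$. Therefore
\[
(\E\delta)^{2/q}\le[g]_{q/2}\le(4+9q)\Big(\frac{n\Delta^2}{\lambda s}\Big)^2
\le\frac{Cq}{\wm^4s^2}.
\]

(b) Take $d_i=\norm H_2$ and $g_i=(\norm H_2+v_i)/\lambda$. For $2\le q\le s^2$ we have
$n+q\le nq$ and $\sigma^2q\le\sqrt q\,\Delta^2/s$. So Lemma~\ref{lem:mom} gives
$[g]_q\le C_2\sqrt q/(\wm^2s)$ with $C_2\ge1$. Let $q=(\wm^2s/(eC_2))^2$. If $q\ge2$, then
\eqref{eq:finish} with $t=q$ gives $\E\delta\le e^{-q}$. If $q<2$, then
$\delta\le2\le2e^2e^{-q}$.

For the last claim, Lemma~\ref{lem:mom} with $q=n$ and Markov's inequality give
$\norm H_2\le Cn\Delta^2/s$ with probability at least $1-e^{-n}$. The $z_i$ are
independent and sub-gaussian, so $\tilde z\le C\sigma$ with probability at least
$1-e^{-n}$. Moreover,
$\sum_ih_i^2\le\sum_l\norm{H\one_{\C_l}}_2^2/n_l^2\le2\norm H_2^2/n_{\min}$.
On both events, \eqref{eq:finish} with $t=2$ gives $\delta\le C/(\wm^4s^2)$. \qed

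\section{Semidefinite relaxation for $k$ clusters}\label{sec:kmeans}
Let $P=\sum_l\one_{\C_l}\one_{\C_l}^T/n_l$. This is a doubly stochastic projection, and it
is feasible for \eqref{eq:sdp2}. The cap on the diagonal leads to the following analogue
of Proposition~\ref{prop:cut}. We choose $C_1$ large enough for both.

\begin{proposition}\label{prop:k}
Let $d\in[0,\infty)^n$ satisfy $H\preceq\diag(d)$. Put $\Theta=m\Delta^2$ and
$f_i=\Delta_{\max}^2+d_i+m(h_i+z_i^2)$, omitting the term $\Delta_{\max}^2$ if $m=n/k$. Then
$r\le\frac1n\sum_i(C_1f_i/\Theta-1)_+$.
\end{proposition}

\begin{proof}
Write $Z=\hat Z$ and $E=Z-P$. Let $r_{il}=\sum_{j\in\C_l}Z_{ij}$ and
$r_i=\sum_{l\ne\psi_i}r_{il}\in[0,1]$, so that $\sum_ir_i=nr$. Since $E\one=0$, optimality
gives $0\le\ip{A,E}=\ip{XX^T-\hat\Gamma,E}$. We expand this by Lemma~\ref{lem:bias}. If
$m=n/k$, the constraints force $E_{ii}=0$, and we replace $e$ by $0$.

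As $Z$ is doubly stochastic and $PM=M$,
\begin{align*}
\ip{MM^T+MW^T+WM^T,E}
&=\sum_i\sum_{l\ne\psi_i}r_{il}
\Big(-\tfrac12\norm{\mu^{(l)}-\mu_i}_2^2+2\ip{W_i,\mu^{(l)}-\mu_i}\Big)\\
&\le\sum_ir_i\big(-\Delta^2/4+4z_i^2\big).
\end{align*}
Let $V=(I-P)Z(I-P)\succeq0$, so that $E=V+EP+PE-PEP$. All entries of $Z$ lie in
$[0,1/m]$. Thus
\begin{equation}\label{eq:V}
V_{ii}\le Z_{ii}+(PZP)_{ii}\le\frac2m,\qquad
\tr V=k-\ip{P,Z}=\sum_i\frac{r_i}{n_{\psi_i}}\le\frac{nr}m.
\end{equation}
If a matrix has the form $B_{ij}=b_{i\psi_j}$ with $|b_{il}|\le b_i$, then
\[
|\ip{B,E}|=\Big|\sum_i\sum_{l\ne\psi_i}r_{il}(b_{il}-b_{i\psi_i})\Big|\le2\sum_ir_ib_i.
\]
This applies to $NP$ with $b_i=h_i+|e_i|/m$, and to $PNP$ with $Pb$ in place of $b$. Hence
\[
\ip{N,E}\le\sum_i(d_i+|e_i|)V_{ii}+\sum_ir_i\big(4b_i+2(Pb)_i\big).
\]
Let $\beta_i=r_i\vee mV_{ii}$. By \eqref{eq:V}, $\beta_i\le2$ and $\sum_i\beta_i\le2nr$.
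Lemma~\ref{lem:bias} gives $|e_i|\le C(f_i+\bar f)$. Adding our bounds and multiplying by
$m$, we obtain, with $F_i=C(f_i+(Pf)_i+\bar f)$,
\[
\frac{\Theta nr}4\le\sum_i\beta_iF_i\le\frac{\Theta nr}8+2\sum_i\Big(F_i-\frac\Theta{16}\Big)_+.
\]
Rearrange, and apply \eqref{eq:jensen} with $D=(I+P+P_1)/3$.
\end{proof}

\noindent{\bf Rounding.}
We use a greedy rule of the type in~\cite{GMZZ17}. Let $\rho=1/(11\sqrt{m'})$, and repeat
the following step $k$ times. Among the remaining rows of $\hat Z$, choose one with the
most remaining rows within Euclidean distance $2\rho$. Then remove all remaining rows
within distance $4\rho$ of it, and let them form a group. If no row remains, the group is
empty. Rows left at the end receive arbitrary labels.

\begin{lemma}\label{lem:round}
If all clusters except possibly one have size at most $m'$, this rule gives
$\err(\hat\psi,\psi)\le726(m'/m)r$.
\end{lemma}
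The proof is in Appendix~\ref{app:round}.

\begin{proof}[Proof of Theorem~\ref{thm:k}]
Let $\lambda=m\Delta^2/(12C_1)$. The term $\Delta_{\max}^2$ in $f_i$, when present, is at
most $\lambda$.

(a) Here $\lambda\ge n\sigma^2$. Take $d_i=4\lambda(1+\eta_i)$, and apply
\eqref{eq:finish} with $t=q/2$ and $g_i=4\eta_i+(mh_i/\lambda)^2+mz_i^2/\lambda$. By
Theorem~\ref{thm:major} and Lemma~\ref{lem:mom},
\[
(\E r)^{2/q}\le[g]_{q/2}\le(4+q)n\nu^4/\lambda^2+mk\sigma^2/\lambda.
\]

(b) Take $d_i=\norm H_2$ and $g_i=(\norm H_2+mh_i+mz_i^2)/\lambda$. If
$n/m\le q\le s_m^2$, then $k\le q$ and $n+q\le2mq$. Lemma~\ref{lem:mom} then gives
\[
[g]_q\le C(\nu^2\sqrt{mq}+\sigma^2mq)/\lambda\le C_2\sqrt q/s_m,\qquad C_2\ge1.
\]
The choice $t=q=(s_m/(eC_2))^2$ is allowed by the assumption on $s_m$, and gives
$\E r\le e^{-q}$. The statement on rounding is Lemma~\ref{lem:round}.
\end{proof}

\section{Proof of Theorem~\ref{thm:major}}\label{sec:major}
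Suppose that a random vector $y$ satisfies $\norm{\ip{y,u}}_{L_q}^2\le u^T\Gamma u$ for all
$u$. Diagonalizing $T$ and using Minkowski's inequality, we get
\begin{equation}\label{eq:quad}
\norm{y^TTy}_{L_{q/2}}\le\tr(T\Gamma)\qquad\text{for every fixed }T\succeq0.
\end{equation}

\subsection{A reweighting lemma}
The next proof uses the barrier method of Batson, Spielman and Srivastava~\cite{BSS12},
which Srivastava and Vershynin~\cite{SV13} applied to heavy-tailed vectors. The recursion
is closest to the online version of Cohen, Musco and Pachocki~\cite[Section~4]{CMP16}.

\begin{lemma}\label{lem:bss}
Let $q\ge2$ and $\lambda>0$. Let $y_1,\dots,y_L$ be independent random vectors with
$\norm{\ip{y_i,u}}_{L_q}^2\le u^T\Gamma_iu$ for all $u$, where $\Gamma_i\succeq0$. There are
$\eta_i\ge0$, depending continuously on $(y_j,\Gamma_j)_{j\le i}$, such that
\[
\sum_i\frac{y_iy_i^T}{1+\eta_i}\preceq\lambda^2I+\sum_i\Gamma_i
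\qquad\text{and}\qquad\norm{\eta_i}_{L_{q/2}}\le\frac{\tr\Gamma_i}{\lambda^2}.
\]
\end{lemma}

\begin{proof}
Let $U_0=\lambda^2I$, and define
\[
Q_i=(U_{i-1}+\Gamma_i)^{-1},\qquad\eta_i=y_i^TQ_iy_i,\qquad
U_i=U_{i-1}+\Gamma_i-\frac{y_iy_i^T}{1+\eta_i}.
\]
Direct multiplication shows that $U_i^{-1}=Q_i+Q_iy_iy_i^TQ_i$. By induction every $U_i$ is
positive definite, and $U_L\succ0$ gives the first claim. Two uses of the resolvent
identity give
\[
U_{i-1}^{-1}=Q_i+Q_i\Gamma_iQ_i+Q_i\Gamma_iU_{i-1}^{-1}\Gamma_iQ_i\succeq Q_i+Q_i\Gamma_iQ_i.
\]
Fix $T\succeq0$ and condition on $y_1,\dots,y_{i-1}$, which determine $Q_i$. By
\eqref{eq:quad}, the conditional $L_{q/2}$ norm of
$\tr(TU_i^{-1})=\tr(TQ_i)+y_i^TQ_iTQ_iy_i$ is at most
\[
\tr(TQ_i)+\tr(TQ_i\Gamma_iQ_i)\le\tr(TU_{i-1}^{-1}).
\]
Thus $\norm{\tr(TU_i^{-1})}_{L_{q/2}}\le\tr(T)/\lambda^2$ for all $i$. Using \eqref{eq:quad}
conditionally once more, and then $Q_i\preceq U_{i-1}^{-1}$, we conclude that
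\[
\norm{\eta_i}_{L_{q/2}}\le\norm{\tr(\Gamma_iQ_i)}_{L_{q/2}}
\le\norm{\tr(\Gamma_iU_{i-1}^{-1})}_{L_{q/2}}\le\tr(\Gamma_i)/\lambda^2.\qedhere
\]
\end{proof}

\subsection{Decoupling}
Applied to the $W_i$ directly, the lemma would bring in $\tr\Sigma_i$, which is too large
when $p\gg n$. We therefore decouple the Gram matrix, as in~\cite[Section~5.5]{Ver12}, and
apply the lemma once on each side. If $\mathcal I$ is a uniformly random subset of $[n]$,
then for all $x\in\R^n$,
\begin{equation}\label{eq:dec}
x^THx=4\,\E_{\mathcal I}\sum_{i\in\mathcal I,\ j\notin\mathcal I}x_ix_j\ip{W_i,W_j}.
\end{equation}
Let $S=n\bar\Sigma$, so that $\norm S_2\le\lambda$. Fix $\mathcal I$. If it is empty or all of
$[n]$, the inner sum vanishes and we set $\eta^{\mathcal I}=0$. Otherwise we define
$\eta^{\mathcal I}$ in two steps, neither of which depends on $x$. Write
\[
v=\sum_{j\notin\mathcal I}x_jW_j,\qquad
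\alpha=\sum_{i\in\mathcal I}(1+\eta_i^{\mathcal I})x_i^2,\qquad
\beta=\sum_{j\notin\mathcal I}(1+\eta_j^{\mathcal I})x_j^2.
\]

First apply Lemma~\ref{lem:bss} to $y_j=S^{1/2}W_j$ for $j\notin\mathcal I$, with
$\Gamma_j=S^{1/2}\Sigma_jS^{1/2}$. This defines $\eta_j^{\mathcal I}$ for $j\notin\mathcal I$,
with $L_{q/2}$ norm at most $\tr(\Sigma_jS)/\lambda^2$. Since
$\sum_j\Gamma_j\preceq S^2\preceq\lambda^2I$, the matrix with columns
$y_j/(1+\eta_j^{\mathcal I})^{1/2}$ has squared operator norm at most $2\lambda^2$. Hence
\begin{equation}\label{eq:side}
v^TSv=\Big\lVert\sum_{j\notin\mathcal I}x_jy_j\Big\rVert_2^2\le2\lambda^2\beta.
\end{equation}

Next condition on the matrix $W'$ with rows $W_j$, $j\notin\mathcal I$. Apply the lemma to
$y_i=W'W_i$ for $i\in\mathcal I$, with $\Gamma_i=W'\Sigma_iW'^T$. This defines
$\eta_i^{\mathcal I}$ for $i\in\mathcal I$. Integrating over $W'$ and using \eqref{eq:quad},
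\[
\norm{\eta_i^{\mathcal I}}_{L_{q/2}}
\le\lambda^{-2}\Big\lVert\sum_{j\notin\mathcal I}W_j^T\Sigma_iW_j\Big\rVert_{L_{q/2}}
\le\frac{\tr(\Sigma_iS)}{\lambda^2}.
\]
Evaluate the matrix inequality of the lemma at $(x_j)_{j\notin\mathcal I}$. With
\eqref{eq:side}, this gives
\[
\sum_{i\in\mathcal I}\frac{\ip{W_i,v}^2}{1+\eta_i^{\mathcal I}}
\le\lambda^2\sum_{j\notin\mathcal I}x_j^2+v^TSv\le3\lambda^2\beta.
\]
By the Cauchy--Schwarz inequality,
$|\sum_{i\in\mathcal I}x_i\ip{W_i,v}|\le\lambda\sqrt{3\alpha\beta}\le\lambda(\alpha+\beta)$.

Now put $\eta_i=\E_{\mathcal I}\eta_i^{\mathcal I}$. By \eqref{eq:dec},
$|x^THx|\le4\lambda\sum_i(1+\eta_i)x_i^2$ for all $x$. Minkowski's inequality gives
$\norm{\eta_i}_{L_{q/2}}\le n\tr(\Sigma_i\bar\Sigma)/\lambda^2$, and \eqref{eq:par} then gives
$[\eta]_{q/2}\le n\nu^4/\lambda^2$. \qed

\section{Conclusion}
The sample size and number of features needed for partial recovery under sub-gaussian noise
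remain sufficient under second moments alone. The tails determine only how fast the error
then decreases, and the max-cut relaxation adapts to them without tuning. Our heavy-tailed
bounds hold in expectation. We leave open whether another polynomial-time estimator can
achieve a comparable error with exponentially small failure probability.

\appendix
\section{Proofs of Lemmas~\ref{lem:bias} and~\ref{lem:mom}}\label{app:lemmas}
\begin{proof}[Proof of Lemma~\ref{lem:bias}]
The identity holds with $e_i=\norm{W_i}_2^2-\hat\Gamma_{ii}$. For distinct $i,a,b$,
\begin{align*}
\ip{X_i-X_a,X_i-X_b}-\norm{W_i}_2^2={}&\ip{\mu_i-\mu_a,\mu_i-\mu_b}
+\ip{W_i-W_a,\mu_i-\mu_b}\\
&+\ip{W_i-W_b,\mu_i-\mu_a}-H_{ia}-H_{ib}+H_{ab}.
\end{align*}
The first three terms have total absolute value at most
$\Delta_{\max}^2+\Delta_{\max}(2z_i+z_a+z_b)$, and the average of $z_a$ over $a\ne i$ is at
most $3\bar z/2$. The last three terms average to
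\[
-\frac{2(H\one)_i}{n-2}+\frac{\one^TH\one}{(n-1)(n-2)}.
\]
As $|(H\one)_i|\le nh_i$ and $n\ge3$, this is at most $6(h_i+\bar h)$ in absolute value.
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:mom}]
Assume (M$_q$). The vectors $u_{ll'}$ span a space of dimension at most $k-1$. If $(u_j)$ is
an orthonormal basis of it, then $z_i^2\le\sum_j\ip{W_i,u_j}^2$. Minkowski's inequality and
\eqref{eq:par} give $[z]_q^2\le(k-1)\sigma^2$.

For independent mean-zero variables $\xi_j$ and $q\ge2$, Rio's inequality~\cite{Rio09} states
that $\norm{\sum_j\xi_j}_{L_q}^2\le(q-1)\sum_j\norm{\xi_j}_{L_q}^2$. Apply it conditionally on
$W_i$, and then use \eqref{eq:quad}:
\[
\Big\lVert\sum_{j\in\C_l}H_{ij}\Big\rVert_{L_q}^2
\le q\Big\lVert\sum_{j\in\C_l}W_i^T\Sigma_jW_i\Big\rVert_{L_{q/2}}
\le q\sum_{j\in\C_l}\tr(\Sigma_i\Sigma_j).
\]
Since $(mh_i)^2\le\sum_l(\sum_{j\in\C_l}H_{ij})^2$, we get
$\norm{mh_i}_{L_q}^2\le qn\tr(\Sigma_i\bar\Sigma)$. Now use \eqref{eq:par}.

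Assume (SG). The variable $z_i$ is the largest of at most $k^2$ absolute values of
sub-gaussian variables of scale $\sigma$, which gives its bound. Let $x,y\in\R^n$ be unit
vectors with disjoint supports. Then $W^Tx$ and $W^Ty$ are independent, and satisfy (SG) with
$\Gamma=\sum_ix_i^2\Sigma_i$ and $\Gamma'=\sum_jy_j^2\Sigma_j$. The matrix
$B=\Gamma'^{1/2}\Gamma\Gamma'^{1/2}$ has $\norm B_2\le\sigma^4$ and $\tr B\le\nu^4$. For an
independent standard Gaussian vector $G$ and $|\tau|\le1/(2\sigma^2)$,
\[
\E e^{\tau x^THy}\le\E e^{\tau\ip{W^Tx,\,\Gamma'^{1/2}G}}\le\E e^{\tau^2G^TBG/2}
=\det(I-\tau^2B)^{-1/2}\le e^{\tau^2\nu^4}.
\]
By Chernoff's bound, $\Pb(|x^THy|>C(\nu^2\sqrt t+\sigma^2t))\le2e^{-t}$ for $t>0$. To bound
$h_i$, take for $x$ the $i$-th coordinate vector and for $y$ the normalized indicator of
$\C_l\setminus\{i\}$, and integrate the tail. Next fix $\mathcal I\subset[n]$. A union bound
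over $1/4$-nets of the two unit spheres, with at most $9^n$ pairs, shows that the block
$H_{\mathcal I,\mathcal I^c}$ has norm at most $C(\nu^2\sqrt{n+t}+\sigma^2(n+t))$ with
probability at least $1-2e^{-t}$. Integrate this tail, and note that
$\norm H_2\le2\E_{\mathcal I}\norm{H_{\mathcal I,\mathcal I^c}}_2$ by \eqref{eq:dec}.
\end{proof}

\section{Proofs of Corollary~\ref{cor:round} and Lemma~\ref{lem:round}}\label{app:round}
\begin{proof}[Proof of Corollary~\ref{cor:round}]
Let $v$ be a leading unit eigenvector, with eigenvalue $\lambda_1$ and with sign chosen so that
$\kappa=\ip{v,x^*}/\sqrt n\ge0$. We have $\tr\hat Z=n$ and $x^{*T}\hat Zx^*/n=n(1-\delta)$. So
$\lambda_1\ge n(1-\delta)$, and
\[
n(1-\delta)\le\lambda_1\kappa^2+(n-\lambda_1)\le n\kappa^2+n\delta.
\]
If $v_ix_i^*\le0$ for $b$ indices, then $\kappa^2\le1-b/n$ by Cauchy--Schwarz. Hence
$b/n\le2\delta$.
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:round}]
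The eigenvalues of $\hat Z$ lie in $[0,1]$, so \eqref{eq:V} gives
$\norm{\hat Z-P}_F^2\le2(k-\ip{P,\hat Z})\le2nr/m$. Call a row of $\hat Z$ good if it is within
$\rho$ of the same row of $P$, and bad otherwise. The number $b$ of bad rows is at most
$242(m'/m)nr$. Rows of $P$ from different clusters are at least $11\rho$ apart. Thus good rows
are within $2\rho$ of each other in the same cluster, and at least $9\rho$ apart otherwise. In
particular, each group contains good rows from at most one cluster.

Call a step successful if its ball of radius $2\rho$ contains a remaining good row. Its group
then takes all remaining good rows of that cluster, and we match the group to that cluster.
Different successful steps receive different clusters. Match the other steps to the other
clusters arbitrarily.

Suppose that step $t$ is unsuccessful and its group has $b_t$ bad rows. By the greedy choice,
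every cluster has at most $b_t$ good rows remaining just before this step. So the step removes
at most $b_t$ good rows, and its matched cluster has at most $b_t$ good rows left at the end.
Every misclassified good row is of one of these two kinds. Since $\sum_tb_t\le b$, there are at
most $3b$ errors in total.
\end{proof}

\section{Proof of Theorem~\ref{thm:lower}}
\subsection{Upper bounds}
Part (a) follows from Theorem~\ref{thm:main} and Corollary~\ref{cor:round}. In part (b), the
constant labeling has error at most $2km/n$. This is of the claimed order if
$\Delta^2<C\sigma^2n/m$, or if the minimum in the rate equals $km/n$. Otherwise apply
Theorem~\ref{thm:k} with $q=2$, $m'=2m$ and $\nu^4\le p\sigma^4$.

\subsection{Lower bounds}
As in~\cite{Nda22,CY26}, we draw the centers at random and reduce to testing one label. Heavy
tails enter through a small fraction of individuals with inflated variance.

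\noindent{\bf Construction.}
Let $n\ge2km$, $p\ge k-1$ and $\alpha=m/n$. Name the labels $0,\dots,k-1$. Choose $k-1$ disjoint
blocks of $p_0=\lfloor p/(k-1)\rfloor$ coordinates. Set $\mu^{(0)}=0$. For $l\ge1$, let
$\mu^{(l)}$ have independent uniform entries $\pm\Delta/\sqrt{p_0}$ on block $l$, and zeros
elsewhere. All distances between centers are $\Delta$ or $\sqrt2\Delta$.

Fix a set $F$ of $\lfloor n/4\rfloor$ indices. Outside $F$, fix $m$ indices with each label
$l\ge1$, and give label $0$ to the others, of which there are at least $n/4+m$. On $F$, draw the
labels with probability proportional to $\alpha^{\#\{i\in F:\,\psi_i\ne0\}}$, subject to using
each $l\ge1$ at most $m$ times. Then $m\le n_l\le2m$ for $l\ge1$.

Given $\tau_0>0$, define
\[
\tau^2=\tau_0^2\vee\Big(\Delta^2\wedge\frac{m\Delta^4}{p_0\tau_0^2}\Big),\qquad
\epsilon=\Big(\frac{\tau_0}\tau\Big)^q
=\Big(1\wedge\Big(\frac{\tau_0^2}{\Delta^2}\vee\frac{p_0\tau_0^4}{m\Delta^4}\Big)\Big)^{q/2}.
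\]
Given the labels, each individual independently receives a type $T_i$ and a noise vector.
\begin{itemize}
\item Let $\psi_i=l\ge1$. With probability $\epsilon$, $T_i=l$ and $W_i$ is $N(0,\tau^2I)$ on
block $l$. Otherwise $T_i=0$ and $W_i$ is $N(0,\tau_0^2I)$ on block $l$.
\item Let $\psi_i=0$. For each $l\ge1$, with probability $\alpha\epsilon$, $T_i=l$ and $W_i$ is
$N(0,\tau^2I)$ on block $l$. Otherwise $T_i=0$ and $W_i=0$.
\end{itemize}
The noise vanishes outside the stated block. We claim that under this prior every estimator has
\begin{equation}\label{eq:bayes}
\E\err(\hat\psi,\psi)\ge ck\alpha\epsilon.
\end{equation}

\noindent{\bf Reduction to one label.}
At least half of every cluster lies outside $F$. So for two label vectors in the support of the
prior, the identity is an optimal permutation in the definition of $\err$. Replacing $\hat\psi$ by
an $\err$-nearest vector in the support at most doubles the loss, by the triangle inequality. It
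thus suffices to show that $\Pb(\hat\psi_i\ne\psi_i)\ge ck\alpha\epsilon$ for every estimator and
every $i\in F$.

For $l\ge1$, let $\mathcal E_l$ be the event that $T_i=l$ and that label $l$ is used fewer than
$m$ times on $F\setminus\{i\}$. These events are disjoint. Changing a label in $F$ from $l$ to $0$
preserves the constraint, so $\Pb(\psi_j=l)\le\alpha$ for $j\in F$. Hence
$\Pb(\psi_i\ne0)\le1/2$. By Markov's inequality, label $l$ is used $m$ times on $F$ with
probability at most $1/4$. It follows that $\Pb(\mathcal E_l)\ge\alpha\epsilon/4$.

Reveal all types and all labels other than $\psi_i$. On $\mathcal E_l$, the possible values
$\psi_i=0$ and $\psi_i=l$ have weights $1\cdot\alpha\epsilon$ and $\alpha\cdot\epsilon$, so they
are equally likely. Let $\Pb_0$ and $\Pb_1$ be the two conditional laws of $X$, with the centers
integrated out. It remains to show that $\int d\Pb_0\wedge d\Pb_1\ge c$.

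\noindent{\bf The test.}
The rows other than $X_i$ have the same law under $\Pb_0$ and $\Pb_1$, and only block $l$ matters.
Its coordinates are independent. Let $\theta$ be the sign of $\mu^{(l)}$ in one of them. The other
rows give a sufficient statistic $\kappa\theta+\sqrt\kappa\,G$, where $G$ is standard normal and
$\kappa\le2m\Delta^2/(p_0\tau_0^2)$. The posterior mean is
$\hat\theta=\tanh(\kappa\theta+\sqrt\kappa\,G)$. Since $\tanh$ is odd and $1$-Lipschitz,
\[
\E\hat\theta^2=\E\theta\hat\theta=\E\tanh(\kappa+\sqrt\kappa\,G)\le1\wedge\kappa.
\]
Put $b=\Delta^2/(p_0\tau^2)$. The definition of $\tau$ gives $p_0b(1\wedge\kappa)\le2$. It also
gives $p_0b^2\le1$, because either $\tau^2\ge\Delta^2$ or
$\tau^4\ge\tau^2\tau_0^2\ge m\Delta^4/p_0$.

Let $\theta'$ and $\theta''$ be independent draws from the posterior of $\theta$ given the other
rows. Integrating over $X_i$, which is $N(0,\tau^2I)$ on block $l$ under $\Pb_0$, we find
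\[
\E_0\Big(\frac{d\Pb_1}{d\Pb_0}\Big)^2=\big(\E e^{b\theta'\theta''}\big)^{p_0}
=\big(\cosh b+\E\hat\theta^2\sinh b\big)^{p_0}
\le\exp\big(p_0b^2+2p_0b(1\wedge\kappa)\big)\le e^5.
\]
By Jensen's inequality, $\mathrm{KL}(\Pb_1\|\Pb_0)\le5$. The Bretagnolle--Huber inequality
$\int d\Pb_0\wedge d\Pb_1\ge\frac12e^{-\mathrm{KL}(\Pb_1\|\Pb_0)}$
\cite[Lemma~2.6]{Tsy09} now proves \eqref{eq:bayes}.

\noindent{\bf Choice of parameters.}
For part (a), take $k=2$, $m=\lfloor n/4\rfloor\ge n/5$ and $\tau_0^2=\sigma^2/(2q)$. For a unit
vector $u$,
\[
\E|\ip{W_i,u}|^q\le(\tau_0^q+\epsilon\tau^q)q^{q/2}=2(q\tau_0^2)^{q/2}\le\sigma^q.
\]
So the prior is supported on the class, and \eqref{eq:bayes} is the required bound.

For part (b), take $q=2$ and $\tau_0^2=\sigma^2/(5\alpha)$. The pooled covariance is diagonal, with
entries at most
$2\alpha(\tau_0^2+\epsilon\tau^2)+\alpha\epsilon\tau^2=5\alpha\tau_0^2=\sigma^2$. Since
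$kp_0\ge p/2$,
\[
k\alpha\epsilon\ge c\Big(\frac{km}n\wedge
\Big(\frac{k\sigma^2}{\Delta^2}+\frac{np\,\sigma^4}{m^2\Delta^4}\Big)\Big),
\]
and \eqref{eq:bayes} completes the proof. \qed

\end{document}
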